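\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[noadjust]{cite}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathscr{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\mathrm{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\begin{document}

\title{A Short Proof of Stability for Power-System Equilibrium Sets Strictly
Inside a Differentially Passive Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Yang, Yang, and Liu derives the asymptotic stability of a bounded
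equilibrium set, and of its isolated points, from input--output differential
passivity (IODP) of the buses of an algebraically non-singular power system
with a passive network. This paper gives a short, self-contained proof. Both
conclusions follow from one estimate: a solution that has stayed near the set
and is still at a given distance from it at time $t$ must have started with
storage at least $a+bt$, where $a,b>0$. We assume that the set or point lies
inside the certified region with a positive margin. The original proof uses
this margin, although the original statement omits it, and two polynomial
examples show that the statement is false without it. When the dynamic buses
are certified by the Krasovskii-type matrix inequality, we prove that no margin
needs to be assumed.
\end{abstract}

\def\abstractname{Note to Practitioners}
\begin{abstract}
The bus-level IODP tests are unchanged by this paper. If general storage
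functions are used, one should also check that the equilibria keep a positive
distance from the edge of the certified region. Otherwise the state may drift
away even while the total storage decreases. This check can be skipped if all
dynamic devices pass the Krasovskii-type test with zero indices.
\end{abstract}

\section{INTRODUCTION}
\IEEEPARstart{A}{power} grid with many devices and a moving operating point is
hard to analyze centrally, one equilibrium at a time. It is more convenient to
test every device separately on a region of its own state--input space, and to
draw a conclusion about all equilibria in the product of these regions. This
paper asks how little is needed to justify that conclusion.

Earlier studies provide the setting. The use of summed storage functions for
interconnections goes back to Willems \cite{willems}. Krasovskii passivity
\cite{kks} and delta dissipativity \cite{sa} place time derivatives in the
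supply rate, so that no equilibrium has to be known. Spanias and Lestas
\cite{sl} exploited the passivity of a lossy network in a common reference
frame. Yang \emph{et al.} \cite{part1} localized delta dissipativity and applied
it to equilibrium sets of differential-algebraic equations (DAEs), building on
the region-of-attraction theory in \cite{aug}.

Our subject is the main theorem of Yang, Yang, and Liu
\cite[Theorem~5]{yyl}, which concerns input--output differential passivity
(IODP). Its proof first constructs three system-wide class-$\mathcal K$
functions, as in \cite[Lemma~1]{part1}. It then selects connected branches of a
sublevel set, invokes \cite[Theorem~6]{aug} for invariance and for the decay of
the vector field, and converts this decay into convergence of the state. The
present paper makes two contributions.
\begin{itemize}
\item \textbf{A proof by one estimate.} For a bounded equilibrium set, or an
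isolated equilibrium, that has a positive margin in the certified region, we
replace all of these steps by inequality \eqref{eq:key}. Its constant term
gives stability, and its linear term gives convergence. The underlying idea is
Lyapunov's direct method, which is classical for points
\cite[Theorem~4.1]{khalil}, for compact sets \cite{bs}, and for DAEs
\cite{hm}. Our estimate merges the two halves of the textbook argument in
\cite{khalil}; we claim no new stability principle.
\item \textbf{The role of the margin.} The margin is used in the first line of
the proof in \cite{yyl}, but it does not follow from the hypotheses listed
there. We show that each conclusion can fail without it. We also show that the
statement holds exactly as printed for Krasovskii-type certificates.
\end{itemize}

Section II fixes the model, and Section III recalls IODP. Section IV contains
the proof. Section V examines the margin, and Section VI concludes.

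\textit{Notations}: Norms and distances are Euclidean, $\col$ stacks vectors,
and $\overline{\D}$ is the closure of $\D$. The superscript $\mathrm H$ denotes
the conjugate transpose. A class-$\mathcal K$ function is continuous and
strictly increasing on $[0,\infty)$ and vanishes at $0$.

\section{Problem Formulation}
This section recalls the model of \cite{yyl} and the property to be proved.

\subsection{Power System Model}
The finite bus set $\V$ is split into dynamic buses $\V_1$ and static buses
$\V_2$, described by
\begin{align*}
\dot x_i&=f_i(x_i,u_i),\quad y_i=h_i(x_i,u_i), && i\in\V_1,\\
y_i&=h_i(u_i), && i\in\V_2.
\end{align*}
Here $x_i\in\rr^{n_i}$, $u_i,y_i\in\rr^2$, and all maps are $C^1$. The port
pair $(u_i,y_i)$ is either $(V_i,-I_i)$ or $(-I_i,V_i)$, where
$V_i,I_i\in\rr^2\cong\mathbb C$ are the bus voltage and the injected current.

The network imposes $I=\boldsymbol YV$ on the stacked complex vectors. It is
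passive: the line conductances $c_{ik}$ and shunt conductances $c_i$ are
nonnegative, so that for every $V$,
\begin{equation}\label{eq:loss}
\operatorname{Re}(V^{\mathrm H}\boldsymbol YV)
=\sum_{\text{lines }ik}c_{ik}|V_i-V_k|^2+\sum_i c_i|V_i|^2\ge0.
\end{equation}
Only the sign in \eqref{eq:loss} will be used, so any $\boldsymbol Y$ with
$\boldsymbol Y+\boldsymbol Y^{\mathrm H}\succeq0$ is allowed. As in \cite{yyl},
the network equation is written with $u$ as a function of $y$. Being linear, it
reads $u=-\boldsymbol Hy$ for a constant matrix $\boldsymbol H$. Stacking the
buses and setting $z=(x,u)$ gives
\begin{equation}\label{eq:dae}
\dot x=f(z),\qquad 0=g(z):=u+\boldsymbol Hh(z).
\end{equation}
Solutions are continuous curves in the closed set
$\mathbf G:=\{z\mid g(z)=0\}$.

\subsection{Problem Statement}
Each bus has a certified domain $\D_i$, a subset of its $(x_i,u_i)$-space or
$u_i$-space. It need not be open. Put
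\[
\D:=\prod_{i\in\V}\D_i,\qquad \D_G:=\D\cap\mathbf G,
\]
and let $\E:=\{z\in\D_G\mid f(z)=0\}$ be the equilibrium set.

\begin{definition}
A nonempty set $K\subset\E$ is \emph{asymptotically stable} if for each
$\varepsilon>0$ there is $\delta>0$ with the following property. Every solution
with $z(0)\in\mathbf G$ and $\dist(z(0),K)<\delta$ exists for all $t\ge0$,
satisfies $\dist(z(t),K)<\varepsilon$ throughout, and has $\dist(z(t),K)\to0$.
\end{definition}

\begin{definition}
A nonempty set $K\subset\E$ \emph{has a margin} if, for some $r>0$,
\[
B_r(K):=\{z\in\mathbf G\mid\dist(z,K)\le r\}\subset\D.
\]
\end{definition}

Our goal is to deduce from bus-level conditions that $\E$, or an isolated point
of $\E$, is asymptotically stable whenever it has a margin.

\section{IODP Framework}
This section states the two decentralized conditions of \cite{yyl}. They say
that every bus is IODP on $\D_i$ with index $(0,0)$.

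\begin{condition}\label{c1}
For each $i\in\V_1$ there are a $C^1$ storage function $S_i(x_i,u_i)$ and
class-$\mathcal K$ functions $\alpha_i,\beta_i,\gamma_i$ such that, on $\D_i$
and for all $\dot u_i\in\rr^2$,
\begin{gather}
\alpha_i(\|f_i\|)\le S_i\le\beta_i(\|f_i\|),\label{eq:bounds}\\
\frac{\partial S_i}{\partial x_i}f_i+\frac{\partial S_i}{\partial u_i}\dot u_i
\le\dot u_i^\tr\dot y_i-\gamma_i(\|f_i\|),\label{eq:dyn}
\end{gather}
where $\dot y_i=\frac{\partial h_i}{\partial x_i}f_i
+\frac{\partial h_i}{\partial u_i}\dot u_i$.
\end{condition}

\begin{condition}\label{c2}
For each $i\in\V_2$, on $\D_i$ and for all $\dot u_i\in\rr^2$,
\begin{equation}\label{eq:stat}
0\le\dot u_i^\tr\dot y_i,\qquad\text{where }
\dot y_i=\frac{\partial h_i}{\partial u_i}\dot u_i.
\end{equation}
\end{condition}

\section{IODP-Based Equilibrium-Set Stability}
This section adds up the bus inequalities and then proves the theorem.

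\subsection{Total Storage and Dissipation}
Define the continuous functions
\[
S:=\sum_{i\in\V_1}S_i,\qquad W:=\sum_{i\in\V_1}\gamma_i(\|f_i\|).
\]

\begin{lemma}\label{lem}
Under Conditions \ref{c1} and \ref{c2}, $S$ and $W$ vanish on $\E$ and are
positive on $\D_G\setminus\E$. Moreover, $\dot S\le-W$ along every $C^1$
solution in $\D_G$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:bounds} and the definition of $W$. Any
pair with $u=-\boldsymbol Hy$ represents voltages and currents with
$I=\boldsymbol YV$, so
\begin{equation}\label{eq:net}
u^\tr y=-\operatorname{Re}(V^{\mathrm H}\boldsymbol YV)\le0.
\end{equation}
Since $\dot u=-\boldsymbol H\dot y$, this also applies to $(\dot u,\dot y)$.
Summing \eqref{eq:dyn} and \eqref{eq:stat} over all buses yields
$\dot S+W\le\dot u^\tr\dot y\le0$.
\end{proof}

\subsection{From Dissipation to Stability}
The standing assumptions are those of \cite{yyl}.

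\begin{assumption}\label{a1}
$\E$ is bounded and $\E\ne\emptyset$.
\end{assumption}
\begin{assumption}\label{a2}
$\partial g/\partial u$ is invertible on $\overline{\D}$.
\end{assumption}

\begin{remark}\label{rem:ode}
By the implicit function theorem, $\mathbf G$ is the graph of a $C^1$ map
$u=\varphi(x)$ near each point of $\overline{\D}\cap\mathbf G$. There
\eqref{eq:dae} reduces to $\dot x=f(x,\varphi(x))$, so solutions exist locally,
are unique, and are $C^1$. Their velocity
$\col\big(f,-(\frac{\partial g}{\partial u})^{-1}
\frac{\partial g}{\partial x}f\big)$ is bounded on any compact subset of
$\D_G$. A solution that stays in such a subset therefore has a limit there at
any finite end time and can be continued. Hence it exists for all $t\ge0$.
\end{remark}

\begin{theorem}\label{thm}
Let system \eqref{eq:dae} satisfy Assumptions \ref{a1}--\ref{a2} and
Conditions \ref{c1}--\ref{c2}. Then:
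\begin{enumerate}
\item If $\E$ has a margin, it is asymptotically stable.
\item Every isolated point $z^*$ of $\E$ that has a margin is asymptotically
stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K=\E$ in case 1) and $K=\{z^*\}$ in case 2), and write
$d(z):=\dist(z,K)$. Fix $r>0$ such that the compact set $B:=B_r(K)$ lies in
$\D$ and $B\cap\E=K$. By Lemma \ref{lem}, $S$ and $W$ vanish on $K$ and are
positive on $B\setminus K$. Thus, for each $\varepsilon\in(0,r]$, we can choose
first $a_\varepsilon>0$ and then $b_\varepsilon>0$ such that
\begin{align*}
S&\ge a_\varepsilon\quad\text{on }\{z\in B\mid d(z)\ge\varepsilon\},\\
W&\ge b_\varepsilon\quad\text{on }\{z\in B\mid S(z)\ge a_\varepsilon\},
\end{align*}
because both sets are compact and disjoint from $K$.

Suppose that a solution stays in $B$ during $[0,t]$ and that
$d(z(t))\ge\varepsilon$. Since $S$ does not increase, we have
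$S\ge a_\varepsilon$, and hence $\dot S\le-b_\varepsilon$, during all of
$[0,t]$. Therefore
\begin{equation}\label{eq:key}
\boxed{\,S(z(0))\ge a_\varepsilon+b_\varepsilon t.\,}
\end{equation}

By uniform continuity of $S$ on $B$, there is $\delta\in(0,\varepsilon)$ with
$S<a_\varepsilon$ on $B_\delta(K)$. A solution starting in $B_\delta(K)$ never
reaches $d=\varepsilon$, since \eqref{eq:key} would fail at the first such
time. It thus stays in $B$, and it exists for all $t\ge0$ by
Remark \ref{rem:ode}. Finally, for any $\eta\in(0,r]$, estimate \eqref{eq:key}
with $\eta$ in place of $\varepsilon$ shows that $d(z(t))<\eta$ for all
$t\ge S(z(0))/b_\eta$. Hence $d(z(t))\to0$.
\end{proof}

\begin{remark}[Relation to the original statement]
The proof of \cite[Theorem~5]{yyl} begins by choosing $r$ with
$B_r(\E)\subset\D_G$, and it reuses the same reasoning for an isolated point.
This choice is precisely the margin, so Theorem \ref{thm} covers every case to
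which that proof applies.

If the domains are open, every point of $\E$ has a margin, and part 2) is the
original statement unchanged. In that case the bounded set $\E$ has a margin if
and only if it is closed. Indeed, a compact subset of an open set has a margin,
and conversely $\E$ is the zero set of $f$ in the closed set $B_r(\E)$ whenever
$B_r(\E)\subset\D$. For open domains, part 1) therefore amounts to reading
``compact'' for ``bounded'' in Assumption \ref{a1}.
\end{remark}

\begin{remark}[What the proof uses]
The class-$\mathcal K$ functions serve only to fix the signs of $S$ and $W$,
which is why they need not be combined into system-wide ones. No connectedness
argument or limit set is involved, and the decay of $f$ is a consequence rather
than an intermediate step. The data need only be $C^1$, as in \cite{yyl},
whereas \cite{aug} works with $C^2$ data.
\end{remark}

\section{Case Study: The Margin}
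This section shows that the margin cannot be dropped in general, but can be
dropped for Krasovskii-type certificates. Nothing here is needed for
Theorem \ref{thm}.

\subsection{Failure Without a Margin}
Both examples have a single dynamic bus with $u=V$, $y=-I$, and $h(x,u)=u$,
connected to a unit shunt conductance. Then $g=2u$, so Assumption \ref{a2}
holds and $\mathbf G=\{u=0\}$. The supply
$\dot u^\tr\dot y=\|\dot u\|^2$ is nonnegative, and Condition \ref{c2} is
vacuous.

\begin{example}[Open domain, unstable set]
Let $x=(p,q)$ and
\[
\dot p=q^2,\qquad\dot q=-q^3,\qquad\D=\{(x,u)\mid |p|<1\}.
\]
Take $S=q^2$. Then $\|f\|=\sqrt{S^2+S^3}$, so $S=\kappa(\|f\|)$, where the
class-$\mathcal K$ function $\kappa$ is the inverse of
$s\mapsto\sqrt{s^2+s^3}$. Since $\dot S=-2S^2$, Condition \ref{c1} holds with
$\alpha=\beta=\kappa$ and $\gamma=2\kappa^2$. The set
$\E=\{|p|<1,\ q=0,\ u=0\}$ is nonempty and bounded. All hypotheses listed in
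\cite[Theorem~5]{yyl} are thus met. However, the solution from $x(0)=(0,c)$ is
\[
p(t)=\tfrac12\ln(1+2c^2t),\qquad q(t)=\frac{c}{\sqrt{1+2c^2t}}.
\]
For every $c\ne0$, its distance from $\E$ tends to infinity. Hence $\E$ is
neither stable nor attractive. The velocity tends to zero here, but the orbit
has infinite length; see \cite{bb} for the role of arc length near a continuum
of equilibria.
\end{example}

\begin{example}[Closed domain, unstable isolated point]
Let $\dot x=x^2$ with $x\in\rr$, and take $\D=\{(x,u)\mid x\le0\}$ and $S=x^2$.
On $\D$ we have $S=|f|$ and $\dot S=-2|f|^{3/2}$, so Condition \ref{c1} holds.
The origin is the only equilibrium, yet every solution with $x(0)>0$ blows up.
Part 2) therefore needs the margin once non-open domains are admitted.
\end{example}

\subsection{Krasovskii-Type Certificates}
In \cite[Proposition~1]{yyl}, IODP is verified with
$S_i=f_i^\tr\boldsymbol P_if_i$ through a matrix inequality. For index $(0,0)$,
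it asks for $\boldsymbol P_i\succ0$ and $\epsilon_i>0$ such that, on $\D_i$ and
for all vectors $\xi_i,\nu_i$,
\begin{multline}\label{eq:lmi}
2\xi_i^\tr\boldsymbol P_i\Big(\frac{\partial f_i}{\partial x_i}\xi_i
+\frac{\partial f_i}{\partial u_i}\nu_i\Big)+\epsilon_i\|\xi_i\|^2\\
\le\nu_i^\tr\Big(\frac{\partial h_i}{\partial x_i}\xi_i
+\frac{\partial h_i}{\partial u_i}\nu_i\Big).
\end{multline}

\begin{proposition}
Suppose that Assumptions \ref{a1}--\ref{a2} and Condition \ref{c2} hold and
that every dynamic bus satisfies \eqref{eq:lmi}. Then $\E$ is finite, and $\E$
and each of its points are asymptotically stable, with or without a margin.
\end{proposition}
\begin{proof}
Let $z^*=(x^*,u^*)\in\overline{\E}$. By continuity, $z^*$ is an equilibrium at
which \eqref{eq:stat} and \eqref{eq:lmi} hold. Take $\varphi$ from
Remark \ref{rem:ode}, and let $\boldsymbol A$ be the Jacobian of
$f(x,\varphi(x))$ at $x^*$. For any $\xi$, set
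\[
\nu=\frac{\partial\varphi}{\partial x}\xi,\qquad
\zeta=\frac{\partial h}{\partial x}\xi+\frac{\partial h}{\partial u}\nu,
\]
with derivatives evaluated at the equilibrium. Differentiating
$g(x,\varphi(x))=0$ gives $\nu=-\boldsymbol H\zeta$, so $\nu^\tr\zeta\le0$ by
\eqref{eq:net}. Let $\boldsymbol P$ be block diagonal with blocks
$\boldsymbol P_i$. Summing \eqref{eq:lmi} and \eqref{eq:stat} gives
\[
2\xi^\tr\boldsymbol P\boldsymbol A\xi
\le-\big(\min_i\epsilon_i\big)\|\xi\|^2 .
\]
Thus $\boldsymbol A$ is Hurwitz. An equilibrium of a $C^1$ vector field with a
Hurwitz Jacobian is asymptotically stable \cite[Theorem~4.7]{khalil}, and in
particular isolated. The compact set $\overline{\E}$ is therefore finite. A
finite union of asymptotically stable points is asymptotically stable, as one
sees by taking the smallest of their values of $\delta$.
\end{proof}

\section{Conclusion}
This paper derived both parts of the IODP stability theorem from the summed bus
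inequalities and the single estimate \eqref{eq:key}. The result holds for a
bounded equilibrium set or an isolated equilibrium that has a margin in a
non-singular certified region. The margin is implicit in the original proof. It
cannot be omitted for general storage functions, but it can be omitted when the
dynamic buses satisfy the Krasovskii-type matrix inequality.

\end{document}
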